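\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\e}{\varepsilon}
\newcommand{\w}{\widehat}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}

\title{Distance from signals in $\ell_\infty$ to predictable signals\\ for linear and polynomial predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper answers Dokuchaev's question of whether predictable or recoverable signals are dense in $\ell_\infty$. Filters are time invariant, and errors are measured uniformly in time. For linear filters, these signals are nowhere dense, and we find the exact distance to them from every bounded complex signal. They remain nowhere dense for complex polynomial (Volterra) filters of any fixed degree $k$, with no restriction on memory or coefficients. The largest distance to them from the unit ball is between $1/(ek)$ and $\pi/(2k)$. The upper bound is achieved, for all prediction horizons at once, by linear filtering of the signal and of its $k$th power. For solutions of complex polynomial recursions, the order is $k^{-1/2}$ instead. For real signals, the largest distance is exactly $1/k$ for recursions and for filters without cross terms; for general real filters we find it up to a logarithmic factor.
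\end{abstract}

\section{Introduction}

A discrete time signal with a spectral gap can be predicted from its past with any accuracy. The same is true for some weaker kinds of spectrum degeneracy \cite{D12}. In $\ell_2$, removing a narrow frequency band changes a signal very little. Thus every signal of finite energy is a predictable signal plus an arbitrarily small noise, and this supports the use of predictable signals as models.

Dokuchaev \cite{D23} extended spectral gaps, predictors and recovery of missing values to bounded signals that need not vanish at infinity. He asked whether predictable or recoverable signals are dense in $\ell_\infty$ as well (see the second concluding remark in \cite{D23}). In quantitative terms, how much must a bounded signal be changed to make it predictable?

For linear filters, we compute this amount for every signal (Section \ref{SecL}). It is the infimum, over all frequencies, of the largest amplitude that the signal sustains at that frequency on long time intervals. It is the same whether one asks for a spectral gap, for predictability, or only for recoverability of one value from all the others.

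We then consider polynomial filters of degree $k$ (Section \ref{SecN}). Density fails for each fixed $k$, and it holds if $k$ is unrestricted. For complex signals bounded by one, a degree of order $1/\e$ is necessary and sufficient to make all of them predictable by a change of size $\e$. The lower bound covers filters of any memory that use both the past and the future. The upper bound needs only one power nonlinearity, whose degree does not grow with the prediction horizon. Its proof creates a spectral gap in a power of the signal, and places in this gap weak narrow-band copies of all future shifts of the signal. The more obvious method, approximation by an orbit of a polynomial recursion, requires a degree of order $1/\e^2$.

Several ingredients are classical. The amplitudes used below are the uniform averages of Wiener--Wintner theory \cite{Rob}. Their relation to the removal of a prescribed frequency goes back to Wiener's lemma \cite[Section 2.6]{Rud} and to almost convergence \cite{Lor}. Polynomial filters are a standard class of nonlinear systems \cite{BC}. Our lower bounds for them use dimension-free estimates of the kind studied by Harris \cite{Har}. For recursions, we use Gromov's volume argument \cite{Gro} and the familiar coding of a message by a chaotic orbit \cite{HGO}. One step of the main construction is a variant of sigma-delta modulation \cite{DD}. To our knowledge, the distances to predictable signals found here have not been determined before.

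\subsection*{Some notations}

We denote by $\ell_\infty$ the space of bounded signals $x:\ZZ\to\CC$, with the norm $\|x\|=\sup_t|x(t)|$. All distances refer to this norm; on finite vectors, $\|\cdot\|$ is the maximum norm. Let $B$ be the closed unit ball of $\ell_\infty$, and let $B_\RR$ be the set of real signals in $B$. Functions of one variable are applied to signals pointwise.

For $g\in\ell_1$, let $(g*x)(t)=\sum_sg(s)x(t-s)$, and let $\w g(\omega)=\sum_sg(s)e^{-i\omega s}$ be the transfer function. Frequencies are taken modulo $2\pi$.

A non-empty open arc $D$ is a spectral gap of $x$ if $g*x=0$ for every $g\in\ell_1$ such that the support of $\w g$ lies in $D$. Up to shrinking the arc, this is the definition in \cite{D23}. Let $\cG$ be the set of signals that have a spectral gap.

The hull $\Omega(x)$ is the closure of $\{x(\cdot+t):t\in\ZZ\}$ under pointwise convergence. It is a compact metrizable space.

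\section{Predictable signals and the case of linear filters}\label{SecL}

\begin{definition}
A filter of degree $k\ge1$ is a mapping
\[
(Qx)(t)=Q\big(x(t-s_1),\dots,x(t-s_n)\big),
\]
where $Q$ is a polynomial with complex coefficients of total degree at most $k$, and the lags $s_1,\dots,s_n$ are distinct integers. The filter is additive if $Q$ is a sum of polynomials of one variable.
\end{definition}

The number of lags and the size of the coefficients are arbitrary. Complex conjugates of the samples are not among the arguments.

\begin{definition}
Let $x\in\ell_\infty$.
\begin{itemize}
\item[(i)] Let $\err_k(x)$ be the infimum of $\|x-Qx\|$ over filters of degree $k$ with non-zero lags. We call $x$ recoverable with degree $k$, and write $x\in\cR_k$, if $\err_k(x)=0$.
\item[(ii)] We call $x$ predictable with degree $k$, and write $x\in\cP_k$, if for every horizon $h\ge1$ the infimum of $\|x-Qx\|$ over filters of degree $k$ with all lags at least $h$ is zero.
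\end{itemize}
\end{definition}

Clearly, $\cP_k\subset\cR_k$. Signals that are predictable one step ahead form an intermediate class, so our bounds apply to them too.

Let $m_{N,\omega}(s)=N^{-1}e^{i\omega s}$ for $0\le s<N$, and let $m_{N,\omega}(s)=0$ otherwise. Define the amplitude of $x$ at the frequency $\omega$ by
\[
\beta_x(\omega):=\lim_{N\to\infty}\|m_{N,\omega}*x\|
=\lim_{N\to\infty}\,\sup_{t\in\ZZ}\Big|\frac1N\sum_{s=t+1}^{t+N}e^{-i\omega s}x(s)\Big|.
\]

\begin{lemma}\label{Lbeta}
This limit exists. It is a seminorm in $x$, and $\beta_x(\omega)\le\|x\|$. For $g\in\ell_1$, we have $\beta_{g*x}(\omega)=|\w g(\omega)|\,\beta_x(\omega)$.
\end{lemma}

\begin{theorem}\label{ThL}
For every $x\in\ell_\infty$,
\[
\dist(x,\cG)=\dist(x,\cP_1)=\dist(x,\cR_1)=\inf_\omega\beta_x(\omega).
\]
In particular, every linearly recoverable signal is a uniform limit of signals with spectral gaps.
\end{theorem}

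\begin{example}\label{Ex}\rm
Let $d(x)$ denote the distance in Theorem \ref{ThL}.
\begin{itemize}
\item[(i)] Let the values $\xi(t)$ be independent and uniformly distributed in the unit disc. Almost surely $\Omega(\xi)=B$, and hence $\beta_\xi\equiv1$. By Lemma \ref{Lbeta}, $d(g*\xi)=\min_\omega|\w g(\omega)|$ for all $g\in\ell_1$.
\item[(ii)] For independent fair signs, almost surely $\beta_x(\omega)=\lim_N\max_\varphi N^{-1}\sum_{s=1}^N|\cos(\omega s+\varphi)|$. This is at least $2/\pi$, with equality if $\omega/\pi$ is irrational. Hence $d(x)=2/\pi$.
\item[(iii)] The frequency of the signal $x(t)=\exp(i|t|^{3/2})$ sweeps the circle infinitely often and more and more slowly. Hence $\beta_x\equiv1$, and no linearly recoverable signal is closer to $x$ than the zero signal.
\end{itemize}
\end{example}

The amplitudes have a probabilistic meaning. For a shift invariant Borel probability measure $\mu$ on $\Omega(x)$, let $\sigma_\mu$ be its spectral measure, defined by $\int\xi(t)\overline{\xi(0)}\,d\mu(\xi)=\int e^{i\omega t}d\sigma_\mu(\omega)$. The following is a form of a standard fact of Wiener--Wintner theory; compare \cite{Rob}.

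\begin{proposition}\label{Perg}
We have $\beta_x(\omega)^2=\max_\mu\sigma_\mu(\{\omega\})$. If $\Omega(x)$ carries at most countably many ergodic measures, then $\dist(x,\cP_1)=0$.
\end{proposition}

\section{Polynomial filters}\label{SecN}

\subsection{Failure of density for a fixed degree}

Let $c_1=1$, and let $c_k=(k-1)^{k-1}/k^k$ for $k\ge2$. Then $1/(ek)<c_k\le1$.

\begin{theorem}\label{ThN}
\begin{itemize}
\item[(i)] Suppose that $\Omega(x)\supset a+rB$ for some $a\in\ell_\infty$ and $r>0$. Then
\[
\err_k(y)\ge r-\|x-y\|/c_k\qquad\text{for all } y\in\ell_\infty,\ k\ge1.
\]
\item[(ii)] For every $x\in\ell_\infty$ and $r>0$, there is $x'$ such that $\|x-x'\|\le r$ and $\dist(x',\cR_k)\ge c_kr$ for all $k$. Hence each of the sets $\cR_k$ and $\cP_k$ is nowhere dense in $\ell_\infty$.
\end{itemize}
\end{theorem}

\begin{remark}\rm
The classes introduced in \cite{D23} are also nowhere dense, even after taking the union over all locations of the degeneracy.

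For the class $\mathcal X_{\w\omega}$ with a single point degeneracy, Lemma \ref{Lbeta} gives $\beta_x(\w\omega)=0$. If the spectrum of $x$ is a measure $\nu$, then $\beta_x(\omega)\le\lim_N\int|\w m_{N,\omega}|\,d|\nu|=|\nu|(\{\omega\})$. Thus $\inf\beta_x=0$ also on the classes $\cV(D)$, whose elements are sums of a signal with a gap and a signal whose spectrum is a singular measure. All these classes lie in the closure of $\cP_1$.

For the classes $\cV_R(D)$ and $\cV_I(D)$, where only the real or imaginary part of the spectrum is restricted, we get $\inf\beta_{x\pm x^*}=0$, with $x^*(t)=\overline{x(-t)}$. This condition is closed. The perturbation in the proof of Theorem \ref{ThN}(ii) is supported on positive times. If it is constructed for $x\pm x^*$ and added to $x$, the condition fails.
\end{remark}

\subsection{Predictors of the optimal order}

The next theorem gives the matching upper bound. Its predictors do not depend on the signal.

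\begin{theorem}\label{ThU}
Let $k\ge2$ and $\e>\sin\frac{\pi}{2k}$. There is a bounded set $Y\subset\ell_\infty$ with the following properties.
\begin{itemize}
\item[(i)] For every $x\in B$, there is $y\in Y$ with $\|x-y\|\le\e$.
\item[(ii)] For every $h\ge1$ and $\tau>0$, there are finitely supported kernels $p$ and $q$ such that
\[
\sup_{y\in Y}\,\sup_{t\in\ZZ}\Big|y(t)-\sum_{s\ge h}p(s)y(t-s)-\sum_{s\ge h}q(s)y(t-s)^k\Big|\le\tau .
\]
\end{itemize}
\end{theorem}

\begin{corollary}\label{Cor}
For every $k\ge1$,
\[
\frac1{ek}<c_k\le\sup_{x\in B}\dist(x,\cR_k)\le\sup_{x\in B}\dist(x,\cP_k)\le\sin\frac{\pi}{2k}<\frac{\pi}{2k}.
\]
The lower bound holds for every $x$ with $\Omega(x)=B$, in particular for almost every path of the noise in Example \ref{Ex}(i). The set $\bigcup_k\cP_k$ is dense in $\ell_\infty$ and is of the first Baire category.
\end{corollary}

\subsection{Comparison with exact recursions}

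Let $\cE_k$ be the set of $y\in\ell_\infty$ that satisfy a recursion
\begin{equation}\label{rec}
y(t)=Q\big(y(t-1),\dots,y(t-n)\big),\qquad t\in\ZZ,
\end{equation}
for some $n\ge1$ and some polynomial $Q$ of degree at most $k$. For large $k$, these signals give a much poorer approximation than those in $\cP_k$, however large $n$ is.

\begin{theorem}\label{ThE}
If $\Omega(x)=B$, then
\[
\frac1{\sqrt k}\le\dist(x,\cE_k)\le\frac{\sqrt2}{\lfloor\sqrt k\rfloor}.
\]
The upper bound holds for all $x\in B$.
\end{theorem}

\subsection{Real signals}

Here the approximating signals are required to be real. Let $\cP_k^\RR$, $\cR_k^\RR$ and $\cE_k^\RR$ be the sets of real signals in $\cP_k$, $\cR_k$ and $\cE_k$. Let $\cP_k^{\rm add}$ and $\cR_k^{\rm add}$ be the sets of real signals that are predictable, respectively recoverable, by additive filters of degree $k$.

\begin{theorem}\label{ThR}
Let $\Omega(x)=B_\RR$ and $k\ge1$.
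\begin{itemize}
\item[(i)] $\dist(x,\cE_k^\RR)=1/k$.
\item[(ii)] $\dist(x,\cP_k^{\rm add})=\dist(x,\cR_k^{\rm add})=1/k$. Moreover, if $y$ is real and $\|x-y\|\le\e<1/k$, then $\|y-Qy\|\ge1-\e$ for every additive filter $Q$ of degree $k$ with non-zero lags.
\item[(iii)] $\displaystyle \frac1{100\,k\log(ek)}\le\dist(x,\cR_k^\RR)\le\dist(x,\cP_k^\RR)\le\frac1k$.
\end{itemize}
The upper bounds on the distances hold for all $x\in B_\RR$.
\end{theorem}

Statement (ii) describes an abrupt transition. After a change smaller than $1/k$, every additive filter has error at least $1-1/k$. After a suitable change slightly larger than $1/k$, additive filters predict at every horizon with any accuracy.

\section{Proofs}

We will often use the following observation. If $\|x-y\|\le\e$ and $\xi\in\Omega(x)$, then there is $\zeta\in\Omega(y)$ such that
\begin{equation}\label{hull}
\|\xi-\zeta\|\le\e,\qquad \|\zeta-Q\zeta\|\le\|y-Qy\|\quad\text{for every filter }Q.
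\end{equation}
Indeed, take shifts of $x$ that converge to $\xi$, and pass to a subsequence along which the same shifts of $y$ converge.

\medskip
{\em Proof of Lemma \ref{Lbeta}.} The sequence $N\|m_{N,\omega}*x\|$ is subadditive, so the limit exists. The seminorm property and the bound by $\|x\|$ pass to the limit. Further,
\begin{equation}\label{comm}
\|g*m_{N,\omega}-\w g(\omega)m_{N,\omega}\|_{\ell_1}\le2\sum_s|g(s)|\min(1,|s|/N)\to0\quad\text{as }N\to\infty.
\end{equation}
This gives the last statement. $\Box$

\medskip
The next two lemmas are versions of known facts; see \cite[Section 2.6]{Rud} and \cite{D23}, respectively. We prove them in the form needed here.

\begin{lemma}\label{Lgap}
For every $N$, $\omega$ and $\eta>0$, there is $f\in\ell_1$ such that $\|f-m_{N,\omega}\|_{\ell_1}\le\eta$ and $\w f=1$ on an open arc $D\ni\omega$. If $\omega=0$, then $f$ can be taken real. The arc $D$ is a spectral gap of $x-f*x$ for every $x\in\ell_\infty$.
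\end{lemma}

{\em Proof.} Let $\psi$ be a real Schwartz function whose Fourier transform $\int\psi(t)e^{-i\theta t}dt$ equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $0<\delta<1$, put $\phi(t)=\delta\psi(\delta t)e^{i\omega t}$, $t\in\ZZ$. By the Poisson summation formula, $\w\phi=1$ on $D=(\omega-\delta,\omega+\delta)$. With $m=m_{N,\omega}$, we have
\[
\|\phi-\phi*m\|_{\ell_1}\le\max_{0\le s<N}\delta\sum_t|\psi(\delta t)-\psi(\delta t-\delta s)|\le\delta N\|\psi'\|_{L_1}.
\]
Take $f=m+\phi-\phi*m$ with $\delta$ small. Then $1-\w f=(1-\w m)(1-\w\phi)$ vanishes on $D$. If $\w g$ is supported in $D$, then $g-g*f=0$, which gives the last statement. $\Box$

\begin{lemma}\label{Lpred}
For every non-empty open arc $D$, every $h\ge1$ and every $\tau>0$, there is a kernel $p$ with finite support in $\{s\ge h\}$ such that $\|u-p*u\|\le\tau\|u\|$ for all $u\in\ell_\infty$ with the spectral gap $D$.
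\end{lemma}

{\em Proof.} Choose a smooth periodic function $\chi$ that vanishes on a non-empty open arc $D'$ and is such that $1-\chi$ is supported in $D$. The filter with the transfer function $\chi$ leaves $u$ unchanged. By Runge's theorem, there is a polynomial $A$ such that $|1-e^{-ih\theta}A(e^{-i\theta})|\le1/2$ for $\theta\notin D'$. Define $p_n$ by
\[
1-\w p_n(\theta)=\big(1-e^{-ih\theta}A(e^{-i\theta})\big)^n .
\]
Its support is finite and lies in $\{s\ge h\}$. We have $u-p_n*u=g_n*u$, where $\w g_n=(1-\w p_n)\chi$. The $C^1$ norm of $\w g_n$ is $O(n2^{-n})$. By the Cauchy--Schwarz inequality and Parseval's identity, $\|g_n\|_{\ell_1}\to0$. Take $p=p_n$ with $n$ large. $\Box$

\medskip
{\em Proof of Theorem \ref{ThL}.} By Lemma \ref{Lpred}, $\cG\subset\cP_1\subset\cR_1$. By Lemma \ref{Lgap},
\[
\dist(x,\cG)\le\|m_{N,\omega}*x\|+\eta\|x\|
\]
for all $N$, $\omega$ and $\eta$. Hence $\dist(x,\cG)\le\inf\beta_x$.

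Conversely, let $y\in\cR_1$, and let $Q$ be a filter of degree one with non-zero lags. Then $y-Qy=g*y-c$, where $c$ is a constant, $g$ has finite support, and $g(0)=1$. A constant signal has zero amplitude at every $\omega\ne0$. Therefore
\[
|\w g(\omega)|\,\beta_y(\omega)\le\|y-Qy\|,\qquad\omega\ne0.
\]
The mean value of $\w g$ is $1$, so $\sup_{\omega\ne0}|\w g(\omega)|\ge1$. Thus $\inf\beta_y\le\|y-Qy\|$ for all such $Q$, and $\inf\beta_y=0$. Since $\beta_x\le\beta_y+\|x-y\|$, we obtain $\inf\beta_x\le\|x-y\|$. $\Box$

\medskip
{\em Proof of Proposition \ref{Perg}.} Write $m_n=m_{n,\omega}$. For every invariant $\mu$,
\begin{equation}\label{atom}
\int|(m_n*\xi)(0)|^2d\mu(\xi)=\int|\w m_n|^2d\sigma_\mu\to\sigma_\mu(\{\omega\})\quad\text{as }n\to\infty.
\end{equation}
The left side is at most $\|m_n*x\|^2$, so $\sigma_\mu(\{\omega\})\le\beta_x(\omega)^2$.

Choose $t_N$ such that $|(m_N*x)(t_N)|\to\beta_x(\omega)$. Average the point masses at $x(\cdot+t_N-s)$ over $0\le s<N$, and let $\mu$ be a weak limit of these averages along a subsequence. It is invariant. By (\ref{comm}), for each fixed $n$,
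\[
\beta_x(\omega)=\lim_N|(m_N*m_n*x)(t_N)|\le\int|(m_n*\xi)(0)|\,d\mu(\xi).
\]
Now (\ref{atom}) and the Cauchy--Schwarz inequality give $\beta_x(\omega)^2\le\sigma_\mu(\{\omega\})$.

If there are countably many ergodic measures, every invariant measure is a countable mixture of them. Then the atoms of all the measures $\sigma_\mu$ lie in one countable set, and $\beta_x$ vanishes outside it. Theorem \ref{ThL} completes the proof. $\Box$

\medskip
{\em Proof of Theorem \ref{ThN}.} We first note that, for a polynomial $f$ with $f(0)=1$ and $|f(s)|\le A$ on the disc $|s|\le\rho$,
\begin{equation}\label{SP}
|f(s)|\ge1-A|s|/\rho,\qquad s\in\CC.
\end{equation}
Indeed, put $b=1/A$ and $u=|s|/\rho$. If $u\ge b$ or $f$ is constant, there is nothing to prove. Otherwise the Schwarz--Pick lemma gives $|f(s)|/A\ge(b-u)/(1-bu)\ge b-u$.

(i) Let $\e=\|x-y\|$; we may assume that $\e<c_kr$. Let $Q$ be a filter of degree $k$ with non-zero lags, and let $P(z)=z(0)-(Qz)(0)$. This is a polynomial in finitely many coordinates of $z$. Let the maximum $M$ of $|P|$ on $a+rB$ be attained at $\xi$. Changing $z(0)$ from $a(0)-r$ to $a(0)+r$ changes $P$ by $2r$, so $M\ge r$.

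If $\|z-a\|\le\lambda r$ and $\lambda\ge1$, then $|P(z)|\le\lambda^kM$. This follows from the maximum principle for $w^{-k}P(a+w(z-a)/\lambda)$ in $|w|\ge1$, applied at $w=\lambda$.

Take $\zeta$ as in (\ref{hull}), and write $\zeta=\xi+\e v$ with $\|v\|\le1$. The polynomial $f(s)=P(\xi+sv)/P(\xi)$ satisfies $f(0)=1$ and $|f(s)|\le(1+|s|/r)^k$ on $\CC$. Apply (\ref{SP}) with $\rho=r/(k-1)$ if $k\ge2$, and with $\rho\to\infty$ if $k=1$. We obtain
\[
\|y-Qy\|\ge|P(\zeta)|=M|f(\e)|\ge r\Big(1-\frac{\e}{c_kr}\Big).
\]

(ii) By compactness, there are integers $t_j>j$ with $t_{j+1}-t_j>2j+1$ such that $x(\cdot+t_j)$ converges pointwise to some $a$. Choose $v_j\in B$ so that every element of $B$ is the pointwise limit of a subsequence of $(v_j)$. Put
\[
x'(t)=x(t)+rv_j(t-t_j)\quad\text{if }|t-t_j|\le j,
\]
and $x'(t)=x(t)$ outside these disjoint intervals. Then $\|x-x'\|\le r$ and $\Omega(x')\supset a+rB$. By (i), the open ball of radius $c_kr$ about $x'$ does not meet $\cR_k$. Since $x$ and $r$ are arbitrary, $\cR_k$ is nowhere dense. $\Box$

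\medskip
The upper bounds rest on two further lemmas. In both of them, $R$ is a polynomial of one variable, and $K\subset\CC$ is a compact set on which $R'$ has no zeros.

\begin{lemma}\label{Lfix}
For every $\eta>0$, there is $\delta>0$ with the following property. For any $y_0:\ZZ\to K$, any $b\in\ell_\infty$ with $\|b\|\le\delta$, and any $g$ with $\|g\|_{\ell_1}\le\delta$, the equation
\[
R(y)=R(y_0)+b+g*y
\]
has a solution with $\|y-y_0\|\le\eta$. If $R$, $y_0$, $b$ and $g$ are real, then $y$ can be taken real.
\end{lemma}

{\em Proof.} Let $\kappa=\min_K|R'|$. Decrease $\eta$ so that $|R'(z)-R'(a)|\le\kappa/4$ whenever $a\in K$ and $|z-a|\le\eta$. Choose $\delta\le\kappa/4$ with $\delta(1+\max_{a\in K}|a|)\le\kappa\eta/2$. On the ball $\|y-y_0\|\le\eta$, the mapping
\[
y\mapsto y-\frac{R(y)-R(y_0)-b-g*y}{R'(y_0)}
\]
has Lipschitz constant at most $1/2$, and it moves the centre by at most $\eta/2$. Hence it has a fixed point in this ball. For real data, it preserves real signals. $\Box$

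\begin{lemma}\label{Lmain}
Let $C\ge0$, and let $Y_0$ be the set of signals $y_0:\ZZ\to K$ such that $|\sum_{t\in I}R(y_0(t))|\le C$ for all finite intervals $I\subset\ZZ$. For every $\eta>0$, there is a bounded set $Y\subset\ell_\infty$ with the following properties.
\begin{itemize}
\item[(i)] Every element of $Y_0$ is within distance $\eta$ of an element of $Y$.
\item[(ii)] For every $h\ge1$ and $\tau>0$, there are kernels $p,q$ with finite supports in $\{s\ge h\}$ such that $\|y-p*y-q*R(y)\|\le\tau$ for all $y\in Y$.
\end{itemize}
If $R$ is real and $K\subset\RR$, then $Y$ can be taken to consist of real signals.
\end{lemma}

{\em Proof.} Take $\delta$ from Lemma \ref{Lfix} and an integer $N>2C/\delta$. By Lemma \ref{Lgap}, there is a real $f\in\ell_1$ such that $\w f=1$ on an arc $D=(-\gamma,\gamma)$, $0<\gamma<\pi$, and $\|f-m_{N,0}\|_{\ell_1}\max_K|R|\le\delta/2$. Then
\[
\|f*R(y_0)\|\le C/N+\delta/2\le\delta,\qquad y_0\in Y_0.
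\]

We assign a part of $D$ to each horizon. Choose disjoint non-empty open intervals $J_1,J_2,\ldots$ in $(0,\gamma)$. For each $h$, choose a real kernel $\phi_h$ such that $\w\phi_h$ is smooth, even, supported in $J_h\cup(-J_h)$, and equal to $1$ on a non-empty open interval $D_h\subset J_h$. Choose $a_h>0$ with $\sum_ha_h\|\phi_h\|_{\ell_1}\le\delta$, and put $g(t)=\sum_ha_h\phi_h(t+h)$. Then $g$ is real, $\|g\|_{\ell_1}\le\delta$, and
\begin{equation}\label{copy}
\w g(\theta)=a_he^{ih\theta},\qquad\theta\in D_h,\quad h\ge1.
\end{equation}
None of these choices depends on $y_0$.

For $y_0\in Y_0$, apply Lemma \ref{Lfix} with $b=-f*R(y_0)$. We obtain $y$ with $\|y-y_0\|\le\eta$ and
\[
R(y)=w+g*y,\qquad w:=R(y_0)-f*R(y_0).
\]
The signal $w$ has the spectral gap $D$. Let $Y$ be the set of the signals $y$ obtained in this way. It is bounded, satisfies (i), and is real for real data.

Fix $h$, and consider
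\[
u(t):=y(t)-a_h^{-1}R(y(t-h))=\big[y(t)-a_h^{-1}(g*y)(t-h)\big]-a_h^{-1}w(t-h).
\]
The term in brackets is obtained from $y$ by the transfer function $1-a_h^{-1}e^{-ih\theta}\w g(\theta)$. By (\ref{copy}), this function vanishes on $D_h$. Since $D_h\subset D$, the arc $D_h$ is a spectral gap of $u$. Moreover, $\|u\|$ is bounded uniformly over $y\in Y$.

By Lemma \ref{Lpred}, there is a single kernel $p$, with finite support in $\{s\ge h\}$, such that $\|u-p*u\|\le\tau$ for all $y\in Y$. Put $q(s)=a_h^{-1}\big(\mathbf 1_{\{s=h\}}-p(s-h)\big)$. Its support is also finite and lies in $\{s\ge h\}$, and
\[
u-p*u=y-p*y-q*R(y).
\]
This proves (ii). $\Box$

\medskip
{\em Proof of Theorem \ref{ThU}.} Choose $\alpha\in(\frac{\pi}{2k},\frac\pi k)$ with $\sin\alpha<\e$, and put $c=(\e-\sin\alpha)/2$. Let $R(z)=z^k$ and $K=\{c\le|z|\le1+c\}$. For $x\in B$, we look for $y_0$ in the form
\[
y_0(t)=\big(|x(t)|\cos\alpha+c\big)\,e^{i(\arg x(t)+\varphi_t)},\qquad|\varphi_t|\le\alpha,
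\]
where $\arg0:=0$. Since $\alpha<\pi/2$, we have $y_0(t)\in K$. Also, $|e^{i\varphi}\cos\alpha-1|\le\sin\alpha$ for $|\varphi|\le\alpha$. Hence $\|x-y_0\|\le\sin\alpha+c$ for any choice of the angles $\varphi_t$.

As $\varphi_t$ varies, the argument of $z=y_0(t)^k$ covers an arc of length $2k\alpha>\pi$. So, for any given $S\ne0$, we can make the angle between $z$ and $-S$ at most $\pi-k\alpha$. With $\lambda=\cos(\pi-k\alpha)>0$ and $W=(1+c)^k$, this gives
\[
|S+z|^2\le|S|^2-|z|\,(2\lambda|S|-W),\qquad |z|\le W.
\]
Choose $\varphi_0,\varphi_1,\ldots$ successively by this rule, with $S$ equal to the sum of the preceding values of $y_0^k$. If $S=0$, choose any admissible angle. The modulus of the sum does not increase when it is at least $W/(2\lambda)$, so it never exceeds $W+W/(2\lambda)$. Choose $\varphi_{-1},\varphi_{-2},\ldots$ in the same way, starting again from $S=0$.

The sums of $y_0^k$ over all intervals are now bounded by $C=2W+W/\lambda$, which does not depend on $x$. Apply Lemma \ref{Lmain} with $\eta=c$. Since $\sin\alpha+2c=\e$, the theorem follows. $\Box$

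\medskip
{\em Proof of Corollary \ref{Cor}.} The lower bound is Theorem \ref{ThN}(i) with $a=0$ and $r=1$. The upper bound follows from Theorem \ref{ThU} for $k\ge2$, and from $0\in\cP_1$ for $k=1$. Each $\cP_k$ is invariant under multiplication by scalars, so the union is dense. It is of the first category by Theorem \ref{ThN}(ii). $\Box$

\medskip
{\em Proof of Theorem \ref{ThE}.} Divide the square $[-1,1]^2\subset\CC$ into $\lfloor\sqrt k\rfloor^2$ equal squares. Let $K$ be the set of their centres, and let $R(z)=\prod_{a\in K}(z-a)$. For $x\in B$, let $y_0(t)$ be a point of $K$ nearest to $x(t)$. Then $\|x-y_0\|\le\sqrt2/\lfloor\sqrt k\rfloor$ and $R(y_0)=0$. By Lemma \ref{Lfix}, there are signals $y$ arbitrarily close to $y_0$ such that $R(y(t))=\delta y(t+1)$ for some $\delta>0$. They belong to $\cE_k$, which proves the upper bound.

The lower bound follows the method of \cite{Gro}. We use a standard fact \cite{Chi}: if $V\subset\CC^N$ is an algebraic set of pure dimension $n$, and $U$ is a Euclidean ball of radius $\rho$ centred at a point of $V$, then
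\begin{equation}\label{vol}
\frac{\pi^n}{n!}\rho^{2n}\le{\rm vol}_{2n}(V\cap U)\le\deg V\cdot\frac{\pi^n}{n!}\rho^{2n}.
\end{equation}

Let $y$ satisfy (\ref{rec}), let $\e=\|x-y\|$, and let $N>n$. The equations $z_t=Q(z_{t-1},\dots,z_{t-n})$, $n<t\le N$, define a set $V\subset\CC^N$ that is a graph over $\CC^n$. By B\'ezout's inequality, $\deg V\le k^{N-n}$. The set $V$ contains the vectors $(\zeta(1),\dots,\zeta(N))$ for all $\zeta\in\Omega(y)$.

Among these vectors, take a maximal family with pairwise distances greater than $\eta$ in the maximum norm, and let $M$ be its size. The Euclidean balls of radius $\eta/2$ about its members are disjoint. They lie in the Euclidean ball of radius $2\|y\|\sqrt N+\eta/2$ about any one member. By (\ref{vol}),
\begin{equation}\label{count}
M\le k^N\big(1+4\|y\|\sqrt N/\eta\big)^{2n}.
\end{equation}
By (\ref{hull}), the closed polydiscs of radius $\e+\eta$ about the members cover the unit polydisc. Comparing volumes, we get $M(\e+\eta)^{2N}\ge1$. Take $N$th roots, let $N\to\infty$, and then let $\eta\to0$. This gives $k\e^2\ge1$. $\Box$

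\medskip
{\em Proof of Theorem \ref{ThR}.} Let $K=\{-1+(2j-1)/k:\ 1\le j\le k\}$ and $R(z)=\prod_{a\in K}(z-a)$. Every $x\in B_\RR$ is within distance $1/k$ of a signal $y_0:\ZZ\to K$, and $R(y_0)=0$. Lemma \ref{Lfix}, used as in the preceding proof, shows that $y_0$ lies in the closure of $\cE_k^\RR$. Lemma \ref{Lmain} shows that it lies in the closure of $\cP_k^{\rm add}$. This gives all the upper bounds.

For the lower bounds, let $y$ be real and $\|x-y\|\le\e$. We may assume that the filters are real, since taking real parts of the coefficients does not increase the error.

(i) If $y\in\cE_k^\RR$, then (\ref{count}) still holds, and $M$ real cubes of side $2(\e+\eta)$ cover $[-1,1]^N$. Hence $M(\e+\eta)^N\ge1$, and $k\e\ge1$.

(ii) Let $\e<1/k$ and $(Qy)(t)=\sum_jQ_j(y(t-s_j))$. Put
\[
A_j=\max_{|a|\le1}\ \min_{|z-a|\le\e}Q_j(z),\qquad A_j'=\min_{|a|\le1}\ \max_{|z-a|\le\e}Q_j(z),
\]
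where $a$ and $z$ are real. Suppose that $A_j<c<A_j'$ for some $c$. Then $Q_j$ is not constant, and every point of $[-1,1]$ is within distance $\e$ of a root of $Q_j-c$. This is impossible, because there are at most $k$ roots. Thus $A_j\ge A_j'$ for all $j$.

Take $\xi\in B_\RR$ with $\xi(0)=1$ and with each $\xi(-s_j)$ equal to a point $a$ at which $A_j'$ is attained. By (\ref{hull}),
\[
\|y-Qy\|\ge1-\e-\textstyle\sum_jA_j'.
\]
Taking instead $\xi(0)=-1$ and the points at which the $A_j$ are attained, we get
\[
\|y-Qy\|\ge1-\e+\textstyle\sum_jA_j.
\]
The sum of these inequalities gives $\|y-Qy\|\ge1-\e>0$.

(iii) Let $L=\log(ek)$ and $\e\le1/(100kL)$. Let $Q$ be a filter of degree $k$ with $n$ non-zero lags, and let $P(z)=z_0-Q(z_1,\dots,z_n)$ on $\RR^{n+1}$. Let $\xi$ be a point of maximum of $|P(z)|(1+\|z\|)^{-5k}$. Comparison with the two points $(\pm\frac1{5k},0,\dots,0)$ gives $|P(\xi)|\ge1/(5ek)$.

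We claim that $\|\xi\|<1$. Otherwise, maximality gives $|P(\lambda\xi)|\le(3/4)^{5k}|P(\xi)|$ for $\lambda\in[-1/2,1/2]$. By Chebyshev's inequality for polynomials, the modulus at $\lambda=1$ is at most $4^k$ times the maximum modulus on this interval. This is a contradiction, since $4(3/4)^5<1$.

By (\ref{hull}), there is therefore a real vector $v$ with $\|v\|\le1$ and $|P(\xi+\e v)|\le\|y-Qy\|$. Put $f(s)=P(\xi+sv)/P(\xi)$. By maximality, $|f(s)|\le(1+|s|)^{5k}$ for real $s$.

Let $\rho=1/(30kL)$, and let $s=a+ib$ with $|s|\le\rho$. We apply the Poisson inequality for $\log|f|$ in a half-plane. Using $|a+bu|\le\rho\sqrt{1+u^2}$, the substitution $u=\cot\varphi$, and $\sin\varphi\ge2\varphi/\pi$, we obtain
\begin{align*}
\log|f(s)|&\le\frac{5k}{\pi}\int_\RR\frac{\log(1+|a+bu|)}{1+u^2}\,du
\le\frac{10k}{\pi}\int_0^{\pi/2}\log\Big(1+\frac{\rho}{\sin\varphi}\Big)d\varphi\\
&\le5k\int_0^1\log\Big(1+\frac\rho w\Big)dw\le5k\rho\Big(2+\log\frac1\rho\Big)\le\frac{2L+\log30}{6L}<1.
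\end{align*}
Now (\ref{SP}) gives $|f(\e)|\ge1-30e/100>1/6$. Hence $\|y-Qy\|\ge1/(30ek)$ for every $Q$, and $y\notin\cR_k$. $\Box$

\section{Concluding remarks and further research}

\begin{enumerate}
\item The approximating signal in Theorem \ref{ThU} is constructed from the whole of $x$, including its future. The theorem says that the predictable model $Y$ fits every signal of the unit ball to within $\e$. It does not provide a forecast of $x$ from the past of $x$, and it gives no bound on the norms of the kernels as $\tau\to0$.

\item For $k\ge2$, the exact constants in Corollary \ref{Cor} are not determined, and we have no formula for an individual signal like the one in Theorem \ref{ThL}. The distance can drop at once when the degree increases. For example, a sequence of fair signs is almost surely at distance $2/\pi$ from $\cR_1$, but at distance zero from $\cP_2$, by Lemma \ref{Lmain} with $R(z)=z^2-1$.

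\item We have not removed the logarithm in Theorem \ref{ThR}(iii). This is related to the following question. Given a non-zero real polynomial of degree $k$ on $\RR^n$, must the unit cube contain a point at distance at least $c/k$ from its zero set in the maximum norm, with an absolute constant $c>0$? The answer is positive for products of affine functions \cite{Ball}, and for the Euclidean ball with the Euclidean distance \cite{GKP}.
\end{enumerate}

\end{document}
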